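# Proximal points along smooth surfaces and critical moduli of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space whose norm has the Kadec–Klee property and a modulus of smoothness of power type. For each $k$ we find $\alpha>0$ with the following property. If $f$ is proper, lower semicontinuous and minorized by a negative quadratic function, and $\lambda$ is small, then a typical $k$-dimensional surface of the little Hölder class $c^{1,\alpha}$ consists *entirely* of points at which the infimum defining the Moreau envelope $e_\lambda f$ is attained. In $\ell_2$ this fails, for a distance function, when $k\ge5$ and $\alpha>2/(k-2)$. Hence in $\ell_2$ a modulus of continuity for the derivative of the surface works in every dimension if and only if it is dominated by no Hölder modulus. In the class of Asplund spaces the threshold is different. For the modulus $\exp(-(\log 1/r)^\beta)$, typical surfaces avoid the points of Gâteaux but not Fréchet differentiability, for every continuous convex function on every Asplund space, if and only if $\beta\le 1/2$.

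*Keywords:* Moreau envelope; Proximal mapping; Distance function; Fréchet differentiability; Typical surface; Szlenk index; Asplund space

## 1. Introduction

S.B. Stechkin [16] showed in 1963 that, given a nonempty closed subset of a uniformly convex Banach space, most points in the sense of Baire category have a nearest point in it. K.-S. Lau [10] extended this to reflexive spaces with the Kadec–Klee property. The corresponding objects for a function $f:X\to\mathbb R\cup\{+\infty\}$ are the envelope and the proximal mapping of J.J. Moreau [14],

$$e_\lambda f(x):=\inf_{z\in X}\Big[f(z)+\frac1{2\lambda}\|x-z\|^2\Big],\qquad P_\lambda f(x):=\operatorname*{argmin}_{z\in X}\Big[f(z)+\frac1{2\lambda}\|x-z\|^2\Big].\tag{1.1}$$

Generic nonemptiness of $P_\lambda f$ was studied by M. Fabian and J. Revalski [6] and by R. Cibulka and M. Fabian [2].

A. Jourani, L. Thibault and D. Zagrodny [8] proved that the directional theory of $e_\lambda f$ needs no proximal points: if the norm is uniformly Gâteaux differentiable, then $-e_\lambda f$ is Clarke directionally subregular everywhere. Their passage from Gâteaux to Fréchet differentiability [8, Theorems 3.5 and 4.2] does assume that a proximal point exists. This raises the question of how easily the points without a proximal point can be avoided. Category says little about it, since a meager set may meet every curve near a given one. Gaussian measures do not help with such questions either: J. Matoušek and E. Matoušková [13] constructed an equivalent norm on $\ell_2$ which is Fréchet differentiable only on an Aronszajn null set.

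The closest earlier result is due to J. Lindenstrauss and D. Preiss [11]; see also [12]. It says that a continuous convex function on a space with separable dual is Fréchet differentiable at *almost every* point of a typical infinite-dimensional $C^1$ surface. In optimization, the parametric principles of P. Georgiev [7] and of R. Deville and A. Procházka [5] give minimizers for every value of a parameter under convexity assumptions. H. Topalova and N. Zlateva [17] dispense with convexity and obtain minimizers for generic values. We ask for attainment at *every* point of a surface, without convexity, and we ask how smooth that surface can be.

We proceed in three steps. The first concerns spaces with the Kadec–Klee property and a modulus of smoothness of power type, such as Hilbert spaces and $L_p$, $1<p<\infty$. For each $k$ there is $\alpha>0$, independent of $f$, such that along a typical $k$-dimensional surface of class $c^{1,\alpha}$ every minimizing sequence in (1.1) has a convergent subsequence (Theorem 4.2). We assume only that $f$ is proper, lower semicontinuous and quadratically minorized, with $\lambda$ in the corresponding range.

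In the second step we treat continuous convex functions on an arbitrary Asplund space. Typical surfaces whose derivative has modulus of continuity $\exp(-\sqrt{\log 1/r})$ contain no point of Gâteaux but not Fréchet differentiability (Corollary 5.1).

The third step locates the thresholds. For $k\ge5$ and $2/(k-2)<\alpha\le1$ we construct a closed set in $\ell_2$ such that every surface $c^{1,\alpha}$-close to a flat $k$-cube contains a point with no nearest point. This characterizes the moduli which work in $\ell_2$ in all dimensions (Corollary 6.1). We also show that the square root above cannot be replaced by a higher power, even for curves in a reflexive space (Corollary 6.2). We do not determine the best Hölder exponent for a fixed $k$, and the one our proof yields is very small.

Perturbing surfaces by small bumps is the basic device of [11,12], and localization by minimal usco mappings is classical [15]. The bookkeeping in stages is in the spirit of convex integration [3]. The main difficulty here is that the function may have kinks of all sizes at all scales. We handle it by comparing volumes of approximate subdifferentials at different heights.

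## 2. Preliminaries

All spaces are real Banach spaces. We write $Q=[0,1]^k$, $B$ for the closed Euclidean unit ball of $\mathbb R^k$, and $\mathbb B_{X^*}$ for the dual unit ball. A set is *within $\varepsilon$ of* $V$ if each of its elements has distance at most $\varepsilon$ from $V$. For a finite-dimensional subspace $V\subset X^*$, $V_\perp$ is its annihilator in $X$, so that $(V_\perp)^*=X^*/V$. A *dyadic number* is a number $2^{-n}$, $n\ge0$. For dyadic $r$, the *$r$-cubes* are the closed cubes of side $r$ in the standard subdivision of $Q$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty[$ which vanishes only at $0$. We denote by $\Gamma_k^\omega(X)$ the closure of $C^\infty(Q,X)$, among $C^1$ mappings, for the norm

$$\|\gamma\|_\omega:=\|\gamma\|_\infty+\|\gamma'\|_\infty+\sup_{p\ne q}\frac{\|\gamma'(p)-\gamma'(q)\|}{\omega(|p-q|)}.$$

For $\omega(r)=r^\alpha$ we write $\Gamma_k^\alpha(X)$. This is the class $c^{1,\alpha}$ if $\alpha<1$, and $C^2$ if $\alpha=1$. A property is *typical* if it holds on a dense $G_\delta$ set. By concavity of $\omega$,

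$$\|v\|_\infty\le a,\quad \|v'\|_\infty\le a,\quad\|v''\|_\infty\le a/r\quad\Longrightarrow\quad\|v\|_\omega\le2a+2a/\omega(r).\tag{2.1}$$

A member of a collection of functions is *$t$-optimal at $x$* if its value at $x$ is at least the supremum of the collection at $x$ minus $t$.

**Definition 2.1.** Let $0<\kappa\le1$. A finite function $\varphi=\sup_ig_i$, with $g_i\in C^1(X)$, is a *$\kappa$-regular supremum* if, for each ball $W$, the functions $g_i$ which are $1$-optimal at some point of $W$ have derivatives that are bounded and $\kappa$-Hölder on $W$, uniformly in $i$. Its *defect* $\chi(x)$ is the infimum of those $\varepsilon>0$ for which, for some $t>0$, the set $\{g_i'(x): g_i\text{ is }t\text{-optimal at }x\}$ is within $\varepsilon$ of a finite-dimensional subspace.

A Lipschitz convex function will be regarded as the $1$-regular supremum of all its continuous affine minorants.

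**Proposition 2.1.** *The defect of a $\kappa$-regular supremum $\varphi$ is upper semicontinuous. If $\chi(x)=0$, then:*

(a) *$\{g_{i_n}'(x)\}$ has a norm convergent subsequence whenever $g_{i_n}(x)\to\varphi(x)$;*

(b) *$\varphi$ is Fréchet differentiable at $x$ if it is Gâteaux differentiable there.*

**Proof.** For $0<t\le1$ and $x'$ near $x$, the functions which are $t/2$-optimal at $x'$ are $t$-optimal at $x$, and their derivatives at $x$ and $x'$ are uniformly close. This gives the semicontinuity.

The sequence in (a) is bounded and, for each $\varepsilon$, is within $\varepsilon$ of a finite-dimensional subspace. So it is relatively compact.

For (b), let $h_n\to0$ and let $g_{i_n}$ be $\|h_n\|^2$-optimal at $x+h_n$. Then $g_{i_n}(x)\to\varphi(x)$, so along a subsequence $g_{i_n}'(x)\to y$. Taylor's formula gives

$$\varphi(x+h)-\varphi(x)\ge\langle y,h\rangle-O(\|h\|^{1+\kappa}),\qquad \varphi(x+h_n)-\varphi(x)\le\langle y,h_n\rangle+o(\|h_n\|).$$

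The first inequality identifies $y$ with the Gâteaux derivative, and (b) follows. □

In particular the sets

$$G_\varepsilon:=\{\gamma\in\Gamma_k^\omega(X):\ \chi(\gamma(p))<\varepsilon\ \text{ for all }p\in Q\}$$

are open. If they are all dense, then $\chi\circ\gamma\equiv0$ for a typical $\gamma$.

For a weak\* compact set $K\subset X^*$ and $e>0$, let $s_e(K)$ consist of those $y\in K$ each of whose weak\* neighborhoods contains some $y'\in K$ with $\|y'-y\|>e$. If necessary we take its weak\* closure. We say that $X$ has *finite Szlenk indices* if for each $e$ some finite iterate $s_e^N(\mathbb B_{X^*})$ is empty. Superreflexive spaces and $c_0$ have this property; see [9].

We shall also use three standard facts.

- If $X$ is Asplund, every nonempty bounded subset of $X^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter [15].
- A mapping with nonempty values and closed graph, from a topological space $O$ to a compact Hausdorff space, contains a minimal such mapping $F$. If an open set $U$ meets $F(O)$, then $F(O')\subset U$ for some nonempty open $O'\subset O$ [15].
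- By John's theorem, a convex body in $\mathbb R^k$ contains an ellipsoid whose dilate by the factor $k$ about its center contains the body [1].

## 3. Families of affine functions

We give $\mathbb R^k\times X$ the norm $|p|+\|x\|$. A *family* is a set of functions

$$\ell(p,x)=\langle\xi_\ell,p\rangle+\langle y_\ell,x\rangle+c_\ell,\qquad|\xi_\ell|\le1,\quad\|y_\ell\|\le1,$$

which is compact for pointwise convergence. On a family this convergence is uniform on compact sets. A member which is $t$-optimal at $z$ is $(t+2\|z-z'\|)$-optimal at $z'$.

For a family $\mathcal M$ put $y(\mathcal M)=\{y_\ell:\ell\in\mathcal M\}$. Let $\mathcal M^{[e]}$ be the set of those $\ell\in\mathcal M$ such that, for every finite-dimensional $V\subset X^*$, every neighborhood of $\ell$ contains some $\ell'\in\mathcal M$ with $\operatorname{dist}(y_{\ell'},V)>e$. It is again a family.

**Lemma 3.1.** (a) *If a compact set $\mathcal K\subset\mathcal M$ is disjoint from $\mathcal M^{[e]}$, then $y(\mathcal K)$ is within $e$ of a finite-dimensional subspace.*

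(b) *Suppose that $s_e^N(\mathbb B_{X^*})=\emptyset$ and that $y(\mathcal M)$ is within $b>0$ of a finite-dimensional subspace $E$. Put $\mathcal M_0=\mathcal M$ and $\mathcal M_{l+1}=\mathcal M_l^{[eb]}$. Then $\mathcal M_N=\emptyset$.*

**Proof.** For (a), cover $\mathcal K$ by finitely many neighborhoods which violate the definition, and add the corresponding subspaces.

For (b), we show by induction that $y(\mathcal M_l)\subset E+b\,s_e^l(\mathbb B_{X^*})$. Let $\ell\in\mathcal M_{l+1}$. There is a net $\ell_j\to\ell$ in $\mathcal M_l$ such that, for each finite-dimensional $V$, eventually $\operatorname{dist}(y_{\ell_j},V)>eb$. Write $y_{\ell_j}=e_j+bw_j$ with $e_j\in E$ and $w_j\in s_e^l(\mathbb B_{X^*})$. Along a subnet, $e_j$ converges and $w_j\to w$ weak\*. Taking $V=E+\mathbb Rw$ shows that eventually $\|w_j-w\|>e$. Hence $w\in s_e^{l+1}(\mathbb B_{X^*})$, and $y_\ell\in E+bw$. □

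All our perturbations come from the next lemma. Put $\rho(n,\varepsilon):=\frac12(1+1/\varepsilon)^{-2^kn}$.

**Lemma 3.2.** *There is a constant $C_k$ with the following property. Let $V\subset X^*$ be finite-dimensional, let $v:Q\to X$ be continuous, and let $b,\varepsilon,\eta>0$. For each $r$-cube $I$ let $\mathcal M_I$ be a family with $y(\mathcal M_I)$ within $b$ of $V$, and let at most $n$ members of $\mathcal M_I^{[\varepsilon b]}$ be selected. Then there is a smooth $u:Q\to V_\perp$ with*

$$\|u\|_\infty\le1,\qquad\|u'\|_\infty\le C_k/r,\qquad\|u''\|_\infty\le C_k/r^2,$$

*such that for each $\ell$ selected for $I$ some $\ell'\in\mathcal M_I$ satisfies*

$$\ell'(p,v(p))\ge\ell(p,v(p))-\eta,\qquad\langle y_{\ell'},u(p)\rangle\ge\rho(n,\varepsilon)\,b\qquad\text{for all }p\in I.\tag{3.1}$$

**Proof.** Enumerate the selections of all the cubes. Choose the functions $\ell'$ one after another, so that the first inequality holds and $y_{\ell'}$ has distance greater than $\varepsilon b$ from the span of $V$ and the earlier functionals.

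Fix a vertex $a$ of the grid. Let $y_1,\dots,y_m$, $m\le2^kn$, be the functionals chosen for the cubes containing $a$, in their order. Let $d$ be the distance to $V$ of a convex combination $\sum\theta_iy_i$, and put $S_i=\sum_{j\ge i}\theta_j$. Then $\varepsilon b\theta_i\le d+bS_{i+1}$, so

$$d+bS_i\le(1+1/\varepsilon)(d+bS_{i+1}).$$

Since $S_1=1$ and $S_{m+1}=0$, we get $d\ge2\rho(n,\varepsilon)b$. By separation there is $x_a\in V_\perp$ with $\|x_a\|\le1$ and $\langle y_i,x_a\rangle\ge\rho(n,\varepsilon)b$ for all $i$.

Take a smooth $\psi\ge0$ supported in $]-1,1[^k$ whose integer translates add up to $1$, and put $u(p)=\sum_a\psi((p-a)/r)\,x_a$. On a cube only its own vertices contribute, which gives (3.1). □

For a nonempty convex family $\mathcal L$ consider the compact convex sets

$$D(z,t):=\{\xi_\ell:\ \ell\in\mathcal L\text{ is }t\text{-optimal at }z\}\subset B.$$

**Lemma 3.3.** *There is $C_*\ge1$, depending only on $k$, with the following property. Given $\mathcal L$, a point $z_0$, and numbers $R,\sigma>0$ and $K\ge1$, there is a set $\Xi\subset\mathbb R^k$ of at most $(C_*K)^k$ points such that the following holds. Suppose that $\|z-z_0\|\le R/8$, that $0<R'\le R/4$, and that $D':=D(z,R')+\sigma B$ satisfies*

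$$\operatorname{vol}(D(z,R)+\sigma B)\le K\operatorname{vol}D'.$$

*Then some $\xi\in\Xi\cap D'$ satisfies $\xi+(\xi-\xi')/(C_*K)\in D'$ for all $\xi'\in D'$.*

**Proof.** Put $D_0=D(z_0,R/2)+\sigma B$. Then $D'\subset D_0\subset D(z,R)+\sigma B$, so $\operatorname{vol}D'\ge\operatorname{vol}D_0/K$. After an affine change of coordinates depending only on $D_0$, we have $B\subset D_0\subset kB$.

The John ellipsoid of $D'$ has volume at least $k^{-k}\operatorname{vol}B/K$ and semi-axes at most $k$. Hence it contains a ball of radius $2a:=k^{1-2k}/K$. Let $\Xi$ be an $a$-net of $kB$ with at most $(3k/a)^k$ points. Some $\xi\in\Xi$ satisfies $\xi+aB\subset D'$. Since $|\xi-\xi'|\le2k$, the lemma follows. □

Both positive results will be proved by the following *scheme of stages*. Fix a power of two $L_k\ge16\sqrt k$. The data are dyadic numbers $R_0,\dots,R_J$ with $R_{m+1}\le R_m/4$, and numbers $\sigma_m>0$ and $K_m\ge1$. Put $r_m=R_m/L_k$. A nonempty convex family $\mathcal L$ is attached to each $r_0$-cube and is inherited by its subcubes. We shall construct smooth mappings $v_0=0$, $v_{m+1}=v_m+u_m$ and $v=v_J$, with

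$$\|u_m\|_\infty\le R_m/32,\qquad\|v_m'\|_\infty\le1.\tag{3.2}$$

Thus $\|v-v_m\|_\infty\le R_m/16$. Once $v_m$ is known, each $r_m$-cube $I$, with center $c_I$, receives the point $z_I=(c_I,v_m(c_I))$ and the set $\Xi_I$ given by Lemma 3.3 for $z_I,R_m,\sigma_m,K_m$.

Let $p$ belong to a given $r_0$-cube, and let $z=(p,v(p))$. We call the stage $m<J$ *good for $p$* if

$$\operatorname{vol}\big(D(z,R_m)+\sigma_mB\big)\le K_m\operatorname{vol}\big(D(z,R_{m+1})+\sigma_mB\big).\tag{3.3}$$

If $I$ is an $r_m$-subcube containing $p$, then $\|z-z_I\|\le R_m/8$ by (3.2). So at a good stage the conclusion of Lemma 3.3 holds with $\Xi_I$ and $R'=R_{m+1}$. Goodness refers to the final surface, whereas $\Xi_I$ is known before $u_m$ is chosen.

## 4. The Moreau envelope along Hölder surfaces

We begin with families whose members have almost the same slope along the surface. For these, a defect below $\delta$ can be reached at a cost which is polynomial in $1/\delta$.

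**Lemma 4.1.** *Let $X$ have finite Szlenk indices. There is $C_1=C_1(k,X)\ge1$ with the following property. Let $0<\delta\le1/2$, let $s>0$, and let $v:Q\to X$ be smooth. For each $r$-cube $I$ let $\mathcal M_I$ be a nonempty convex family such that $p\mapsto(\ell-\ell')(p,v(p))$ is $s$-Lipschitz on $I$ for all $\ell,\ell'\in\mathcal M_I$. Then there are a smooth $u:Q\to X$ and a finite-dimensional $E\subset X^*$ such that*

$$\|u\|_\infty\le sr,\qquad\|u'\|_\infty\le\delta^{-C_1}s,\qquad\|u''\|_\infty\le\delta^{-C_1}s/r,$$

*and $\operatorname{dist}(y_\ell,E)\le\delta$ whenever $\ell\in\mathcal M_I$ is $\delta^{C_1}sr$-optimal at $(p,v(p)+u(p))$ for some $p\in I$.*

**Proof.** Put $\rho=\rho(1,1/2)$ and $e=\rho/4$, and choose $N$ with $s_e^N(\mathbb B_{X^*})=\emptyset$. We modify $v$ in steps $j=0,1,\dots$, grouped in rounds of $N$ steps. Put

$$t_j=(\rho/64)^jsr,\qquad s_j=C_2^js,\qquad C_2=1+16\sqrt k\,C_k/\rho.$$

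After $j$ steps, call $\ell\in\mathcal M_I$ *active* if it is $t_j$-optimal at some point of the current graph over $I$. During round $i=0,1,\dots$ we put $b=2^{-i}$ and maintain convex families $\mathcal N_I\subset\mathcal M_I$ and a finite-dimensional subspace $E$ such that:

1. all active members of $\mathcal M_I$ belong to $\mathcal N_I$;
2. $y(\mathcal N_I)$ is within $b$ of $E$;
3. differences of members of $\mathcal N_I$, evaluated on the current graph, are $s_j$-Lipschitz on $I$.

Initially $\mathcal N_I=\mathcal M_I$ and $E=\{0\}$. At the start of a round put $\mathcal B_I^0=\mathcal N_I^{[b/2]}$ and $\mathcal B_I^{l+1}=(\mathcal B_I^l)^{[eb]}$. By Lemma 3.1(b), $\mathcal B_I^N=\emptyset$.

*One step.* Suppose that no $\mathcal B_I^{l+1}$ has an active member. We arrange the same for $\mathcal B_I^l$.

Let $\mathcal K_I$ be the compact set of active members of $\mathcal B_I^l$. By Lemma 3.1(a), all the sets $y(\mathcal K_I)$ are within $eb$ of one finite-dimensional $V\supset E$. Choose a dyadic $r'\le r$ with

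$$\rho t_j/64<\sqrt k\,s_jr'\le\rho t_j/32.$$

For each $r'$-cube $I'\subset I$ with $\mathcal K_I\ne\emptyset$, select a member of $\mathcal K_I$ with the largest value at the point of the graph over the center of $I'$. Apply Lemma 3.2 to the families $\mathcal N_I$, with $n=1$, $\varepsilon=1/2$ and $\eta=\rho t_j/32$. Add to the current surface $t_j/(8b)$ times the resulting mapping.

This increment takes values in $V_\perp$. So by condition 2, the values of members of $\mathcal N_I$ on the graph change by at most $t_j/8$. The Lipschitz constants in condition 3 grow by at most $C_kt_j/(4r')\le(C_2-1)s_j$, so that condition persists.

Let $p\in I$, let $z$ and $z^+$ be the old and new points over $p$, and let $\ell$ be $t_{j+1}$-optimal at $z^+$. We claim that $\ell$ is $t_j$-optimal at $z$. Otherwise let $\ell_0$ be a maximizer at $z$, and take $\ell_1\in[\ell_0,\ell]$ with $\ell_1(z)=\ell_0(z)-t_j$. Both $\ell_0$ and $\ell_1$ belong to $\mathcal N_I$, so $(\ell_1-\ell_0)(z^+)\le-3t_j/4$. This contradicts $(\ell-\ell_0)(z^+)\ge-t_{j+1}$. The claim follows, and condition 1 persists.

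If moreover $\ell\in\mathcal B_I^l$, then $\ell\in\mathcal K_I$. The function $\ell'$ provided by Lemma 3.2 for an $r'$-cube in $I$ containing $p$ then satisfies

$$\ell'(z^+)-\ell(z^+)\ge(\rho-e)\frac{t_j}8-\eta-\sqrt k\,s_jr'\ge\frac{\rho t_j}{32}>t_{j+1},$$

which is impossible. This completes the step.

*Conclusion.* After $N$ steps no member of $\mathcal N_I^{[b/2]}$ is active. By Lemma 3.1(a), the functionals of all active members are within $b/2$ of a finite-dimensional $E'$. We start the next round with $E'$ and the families $\{\ell\in\mathcal N_I:\operatorname{dist}(y_\ell,E')\le b/2\}$.

We stop after $\lceil\log_2(1/\delta)\rceil$ rounds, that is, after at most $2N\log_2(1/\delta)$ steps. The $j$th increment has norm at most $32^{-j}sr/8$. Its first and second derivatives are bounded by $C^{j+1}s$ and $C^{j+1}s/r$, where $C$ depends only on $k$. The assertions follow. □

The restriction on slopes can be removed by averaging over the finite sets of Lemma 3.3.

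**Proposition 4.1.** *Let $X$ have finite Szlenk indices. There is an integer $J=J(k,X)$ such that, for each $\varepsilon\in\,]0,1]$, the following holds for all sufficiently small dyadic $\sigma$. Let $R_0\le\sigma$ be dyadic, and attach a nonempty convex family $\mathcal L$ to each $(R_0/L_k)$-cube. Then there is a smooth $v:Q\to X$ with*

$$\|v\|_\infty\le R_0,\qquad\|v'\|_\infty\le\sigma^{2^{-J}},\qquad\|v''\|_\infty\le\sigma^{-2J}/R_0,$$

*such that, for each of these cubes and each $p$ in it, the set*

$$\{y_\ell:\ \ell\in\mathcal L\text{ is }\sigma^{2J}R_0\text{-optimal at }(p,v(p))\}\tag{4.1}$$

*is within $\varepsilon$ of a finite-dimensional subspace.*

**Proof.** Put $\nu=1/(4(k+1)C_1)$, choose an integer $h$ with $2^{-h}\le\nu/(2k)$, and let $J=kh+1$. We use the scheme of stages with

$$R_m=\sigma^{2m}R_0,\qquad\sigma_m=\sigma^{2^{-m}},\qquad K_m=\sigma_m^{-\nu}.$$

Put $\delta_m=\frac\varepsilon4(C_*K_m)^{-k-1}$, so that $\delta_m^{-C_1}=O(\sigma_m^{-1/4})$.

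*Construction.* Suppose that $\|v_m'\|_\infty\le\sigma_m$. For an $r_m$-cube $I$ and $\xi\in\Xi_I$ put

$$\mathcal L_{I,\xi}=\{\ell\in\mathcal L:|\xi_\ell-\xi|\le2\sigma_m\}.$$

Let $n_I\le(C_*K_m)^k$ be the number of $\xi\in\Xi_I$ for which this set is nonempty. Let $\mathcal M_I$ consist of all averages of $n_I$ functions, one from each of these sets. If $n_I=0$, take $\mathcal M_I=\{0\}$.

Lemma 4.1 applies to $v_m$ with $s=6\sigma_m$ and $\delta=\delta_m$, and gives $u_m$ and $E_m$. For small $\sigma$ we have (3.2) and

$$\|v_{m+1}'\|_\infty\le\sigma_m+O(\sigma_m^{3/4})\le\sigma_{m+1},\qquad\|u_m''\|_\infty\le1/r_m,\qquad\delta_m^{C_1}sr_m\ge2R_{m+1}.$$

This yields the stated bounds on $v$.

*Every point has a good stage.* For a compact convex $D\subset\mathbb R^k$ let $w_i(D)$ be the largest radius of an $i$-dimensional Euclidean ball contained in $D$. By John's theorem, $\operatorname{vol}(D+tB)$ is comparable to $\prod_{i=1}^k(w_i(D)+t)$, with constants depending only on $k$.

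Fix $z=(p,v(p))$. The numbers $w_{i,m}=w_i(D(z,R_m))\le1$ are nonincreasing in $m$. If (3.3) fails, then for some $i$

$$w_{i,m}+\sigma_m\ge c\,\sigma_m^{-\nu/k}(w_{i,m+1}+\sigma_m),$$

where $c=c(k)>0$. For small $\sigma$ this implies

$$w_{i,m}>\sigma_m\qquad\text{and}\qquad w_{i,m+1}\le\sigma_m^{\nu/(2k)}\le\sigma_{m+h}.$$

Consequently $w_{i,m'}\le\sigma_{m'}$ for all $m'\ge m+h$. So each $i$ accounts for at most $h$ failures, and one of the $kh+1$ stages is good.

*Conclusion.* Let $m$ be good for $p$, and let $I$ be an $r_m$-subcube containing $p$. Suppose that (4.1) is not within $\varepsilon$ of any finite-dimensional subspace. Then it contains an infinite sequence whose mutual distances modulo $E_m$ exceed $\varepsilon$. Hence there are $\ell_1,\ell_2$, both $R_{m+1}$-optimal at $z$, with

$$\operatorname{dist}(y_{\ell_1}-y_{\ell_2},E_m)>\varepsilon,\qquad|\xi_{\ell_1}-\xi_{\ell_2}|\le\sigma_m.$$

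Put $\theta=1/(C_*K_m)$. By Lemma 3.3 there are $\xi\in\Xi_I$ and a function $\ell_0$, also $R_{m+1}$-optimal at $z$, such that $|\xi+\theta(\xi-\xi_{\ell_1})-\xi_{\ell_0}|\le\sigma_m$. The two functions $(\ell_0+\theta\ell_i)/(1+\theta)$, $i=1,2$, therefore belong to $\mathcal L_{I,\xi}$ and are $R_{m+1}$-optimal at $z$.

Average each of them with the same maximizers at $z$ from the other sets $\mathcal L_{I,\xi'}$. We obtain two members of $\mathcal M_I$ which are $R_{m+1}$-optimal at $z$, and hence $2R_{m+1}$-optimal at $(p,v_{m+1}(p))$. By construction their functionals are within $\delta_m$ of $E_m$. But they differ modulo $E_m$ by more than $\theta\varepsilon/(2n_I)\ge2\delta_m$, a contradiction. □

**Theorem 4.1.** *Let $X$ have finite Szlenk indices, and let $k\ge1$ and $0<\kappa\le1$. There is $\alpha=\alpha(k,X,\kappa)\in\,]0,1[$ such that the following holds. If $\limsup_{r\downarrow0}\omega(r)/r^\alpha>0$ and $\varphi$ is a $\kappa$-regular supremum on $X$, then $\chi\circ\gamma\equiv0$ for a typical $\gamma\in\Gamma_k^\omega(X)$.*

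**Proof.** Choose an integer $n$ with $n\kappa>2J$, and put $c=2^{-J}$, $A=c+2J+n$ and $\alpha=c/(2A)$. We show that a smooth $\gamma_0$ lies in the closure of $G_{3\varepsilon}$ for every small $\varepsilon>0$.

Let $W$ be a ball containing the $2$-neighborhood of $\gamma_0(Q)$, and keep only the $g_i$ which are $1$-optimal somewhere in $W$. After multiplying them by a constant, we may assume that $\|g_i'\|\le1$ and $\|g_i'\|\,\|\gamma_0'\|_\infty\le1$ on $W$.

Put $R_0=\sigma^n$. To the $(R_0/L_k)$-cube with center $a$ attach the closed convex hull of the functions

$$\ell_i(p,x)=g_i(\gamma_0(a))+\big\langle g_i'(\gamma_0(a)),\,\gamma_0'(a)(p-a)+x\big\rangle.$$

For $p$ in this cube and $\|x\|\le R_0$ we have, uniformly,

$$|g_i(\gamma_0(p)+x)-\ell_i(p,x)|=O(R_0^{1+\kappa})=o(\sigma^{2J}R_0),\qquad\|g_i'(\gamma_0(p)+x)-y_{\ell_i}\|=O(R_0^\kappa).$$

Let $v$ be given by Proposition 4.1. For small $\sigma$, if $g_i$ is $\frac12\sigma^{2J}R_0$-optimal at $\gamma_0(p)+v(p)$, then $y_{\ell_i}$ belongs to (4.1). Hence $\chi\le2\varepsilon$ on the image of $\gamma_0+v$.

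Given a small $r$, choose the dyadic $\sigma$ with $(\sigma/2)^A<r\le\sigma^A$. Then (2.1) applies with $a=\sigma^c\le2r^{2\alpha}$. It gives $\|v\|_\omega\to0$ along a sequence $r\to0$ on which $\omega(r)/r^\alpha$ is bounded below. □

Recall that a norm has the *Kadec–Klee property* if weak convergence of a sequence, together with convergence of its norms to the norm of the limit, implies norm convergence.

**Theorem 4.2.** *Let the norm of $X$ have the Kadec–Klee property and a modulus of smoothness of power type, and let $k\ge1$. There is $\alpha=\alpha(k,X)>0$ with the following property. Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with $f\ge-c_f(1+\|\cdot\|^2)$ for some $c_f>0$, and let $0<\lambda<1/(2c_f)$. Then for a typical $\gamma\in\Gamma_k^\alpha(X)$ the following hold at every point $x$ of $\gamma(Q)$:*

(a) *every minimizing sequence in (1.1) has a convergent subsequence, so $P_\lambda f(x)$ is nonempty and compact;*

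(b) *$e_\lambda f$ is Fréchet differentiable at $x$ if it is Gâteaux differentiable there.*

*The same is true in $\Gamma_k^\omega(X)$ whenever $\limsup_{r\downarrow0}\omega(r)/r^\alpha>0$.*

**Proof.** The space is superreflexive, and the derivative $\mathcal J$ of $\frac12\|\cdot\|^2$ is $\kappa$-Hölder on bounded sets for some $\kappa>0$; see [4, Chapter IV]. Put $g_z=-f(z)-\frac1{2\lambda}\|\cdot-z\|^2$ for $z\in\operatorname{dom}f$. By the lower bound on $f$, the points $z$ for which $g_z$ is $1$-optimal somewhere in a given ball form a bounded set. So $-e_\lambda f=\sup_zg_z$ is a $\kappa$-regular supremum. By Theorem 4.1 it suffices to consider a point with $\chi(x)=0$. There (b) follows from Proposition 2.1.

Let $\{z_n\}$ be a minimizing sequence. Passing to a subsequence, we may assume that $\mathcal J(x-z_n)\to y$ in norm and $z_n\to z$ weakly. Then $\|x-z_n\|\to\|y\|$ and

$$\langle y,x-z\rangle=\lim_n\langle\mathcal J(x-z_n),x-z_n\rangle=\|y\|^2.$$

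With the weak lower semicontinuity of the norm, this gives $\|x-z\|=\|y\|$. The Kadec–Klee property yields $z_n\to z$, and $z\in P_\lambda f(x)$ because $f$ is lower semicontinuous. □

For the indicator function of a nonempty closed set $S$, the theorem says that every point of a typical surface has a nearest point in $S$. Uniqueness at every point cannot be expected: if $S$ has two points, every curve from a neighborhood of one to a neighborhood of the other meets their bisector. The results of [8] give it almost everywhere.

**Corollary 4.1.** *In Theorem 4.2 assume also that $X$ is separable. Then, for a typical $\gamma$, $e_\lambda f$ is Fréchet differentiable at $\gamma(p)$ for almost every $p$. If the norm is strictly convex, $P_\lambda f(\gamma(p))$ is a singleton for these $p$.*

**Proof.** The function $\varphi=-e_\lambda f$ is Clarke directionally subregular [8, Theorem 3.4]. Hence, with $\varphi^\circ$ the Clarke derivative, the closed set $Z=\{x:\varphi^\circ(x;h)+\varphi^\circ(x;-h)\ge1/n\}$ meets each line of direction $h\ne0$ in a null set. The surfaces for which $\gamma^{-1}(Z)$ has measure less than $1/n$ form an open set. It is dense, by Fubini's theorem applied to the surfaces $\gamma+th$.

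Let $n$ vary, and let $h$ run through a countable dense set. For a typical $\gamma$ we obtain Gâteaux differentiability almost everywhere. Now apply Theorem 4.2 and [8, Proposition 3.1], noting that $\mathcal J$ is injective when the norm is strictly convex. □

## 5. Convex functions on Asplund spaces

Lemma 4.1 is not available in a general Asplund space. We now keep $K_m$ bounded and let the number of stages grow. There will be $J$ stages, each spanning a number of dyadic scales proportional to $J$. This is the origin of the square root below.

**Theorem 5.1.** *Let $\varphi$ be a Lipschitz convex function on an Asplund space $X$, let $k\ge1$, and suppose that*

$$\liminf_{r\downarrow0}\frac{\log(1/\omega(r))}{\sqrt{\log(1/r)}}<\infty.\tag{5.1}$$

*Then $\chi\circ\gamma\equiv0$ for a typical $\gamma\in\Gamma_k^\omega(X)$.*

**Proof.** Suppose not. Then there are $\varepsilon\in\,]0,1]$ and a nonempty bounded open set $O\subset\Gamma_k^\omega(X)$ whose members all meet $\{\chi>\varepsilon\}$. After rescaling $\varphi$ and $\varepsilon$, the Lipschitz constant $L$ of $\varphi$ satisfies $L\le1$ and $L\|\gamma'\|_\infty\le1$ on $O$.

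*Constants.* Choose $T>0$ such that $\omega(r)\ge2^{-T\sqrt{\log_2(1/r)}}$ along a sequence $r\to0$. Choose an integer $q$ with $(q-1)/\sqrt{5q}>2T$, and put

$$K=2^{k(q+1)},\quad n=(k+2)\lceil(C_*K)^k\rceil,\quad\rho=\rho(n,\varepsilon),\quad C_3=\sqrt k\,C_k+2,\quad\varepsilon'=\frac\rho{4(C_3+1)}.$$

*Localization.* Let $\mathcal A$ be the family of affine minorants $h$ of $\varphi$ with $h(0)\ge-M$, viewed as functions independent of $p$. Take $M$ so large that $\mathcal A$ contains every minorant which is $1$-optimal at a point of a surface in $O$.

If $\chi(x)>\varepsilon$ at such a point, then $h(x)=\varphi(x)$ for some $h\in\mathcal A^{[\varepsilon]}$. Indeed, otherwise the compact set $\mathcal A^{[\varepsilon]}$ contains no $t$-optimal member for small $t$, and Lemma 3.1(a) gives $\chi(x)\le\varepsilon$. Thus the mapping

$$\gamma\mapsto\{h\in\mathcal A^{[\varepsilon]}:\ h=\varphi\text{ at some point of }\gamma(Q)\}$$

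has nonempty values on $O$, and its graph is closed. Pass to a minimal such mapping and use the Asplund property. We obtain a nonempty open $O'\subset O$ and a compact $\mathcal H\subset\mathcal A^{[\varepsilon]}$ with $\operatorname{diam}y(\mathcal H)\le\varepsilon'$ such that

$$\text{for each }\gamma\in O',\text{ some }h\in\mathcal H\text{ equals }\varphi\text{ at a point of }\gamma(Q).\tag{5.2}$$

Fix $\bar y\in y(\mathcal H)$ and a smooth $\gamma_0\in O'$.

*Construction.* Take a small $r$ from the sequence above and put $J=\lfloor\sqrt{\log_2(1/r)/(5q)}\rfloor$. We use the scheme of stages with

$$\sigma_m=2^{m-qJ},\qquad R_m=2^{-3qJ^2-2qJm},\qquad K_m=K.$$

Note that $R_J\ge r$. On the $r_0$-cube with center $a$ put

$$\ell_h(p,x)=h\big(\gamma_0(a)+\gamma_0'(a)(p-a)+x\big),\qquad h\in\mathcal A.$$

There $\ell_h(p,x)$ differs from $h(\gamma_0(p)+x)$ by $O(R_0^2)=o(R_J)$. Attach to this cube the closed convex hull $\mathcal L$ of $\{\ell_h:h\in\mathcal H\}$. Then $\operatorname{diam}y(\mathcal L)\le\varepsilon'$.

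At stage $m$, for each $r_m$-cube $I$ and each $\xi\in\Xi_I$, let $\ell_{I,\xi}$ maximize the value at $z_I$ among the $\ell\in\mathcal L$ with $|\xi_\ell-\xi|\le\sigma_m$, if there are any. Apply Carathéodory's theorem to the vectors $(\xi_\ell,\ell(z_I))\in\mathbb R^{k+1}$. It allows us to take for $\ell_{I,\xi}$ a convex combination of $k+2$ functions $\ell_h$ with $h\in\mathcal H$. Select all these functions; there are at most $n$ for each cube.

Apply Lemma 3.2 to $v_m$ and the families $\{\ell_h:h\in\mathcal A\}$, with $V=\mathbb R\bar y$, $b=1$ and $\eta=R_{m+1}$. Let $u_m$ be the resulting mapping multiplied by

$$t_m:=16\sqrt k\,\sigma_mr_m/\rho.$$

Since $\sigma_m$ doubles at each stage, $\|v_m'\|_\infty\le C_kt_m/r_m$. For large $J$ we have (3.2), and $R_{m+1}=o(t_m)$ uniformly in $m$.

The hypotheses of (2.1) hold with $a=O(2^{-(q-1)J})$. By the choice of $q$, $\|v\|_\omega\to0$ as $r\to0$ along our sequence. So $\gamma:=\gamma_0+v\in O'$ for small $r$.

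*Every point has a good stage.* Fix $z=(p,v(p))$ and put $V_m=\operatorname{vol}(D(z,R_m)+\sigma_mB)$. For convex $D$ we have $\operatorname{vol}(D+2tB)\le2^k\operatorname{vol}(D+tB)$. Hence $V_{m+1}<2^{-kq}V_m$ if stage $m$ is not good. Since $V_0\le2^k\operatorname{vol}B$ and $V_J\ge2^{-k(q-1)J}\operatorname{vol}B$, some stage $m$ is good.

*Contradiction.* Let $I$ be an $r_m$-subcube containing $p$, and write $F(z)=\max_{\ell\in\mathcal L}\ell(z)$. By Lemma 3.3, some $\ell\in\mathcal L$ which is $R_{m+1}$-optimal at $z$ satisfies $|\xi_\ell-\xi|\le\sigma_m$ for some $\xi\in\Xi_I$. Since $\|v(p)-v_m(c_I)\|\le C_3t_m$, comparison with $\ell$ gives

$$\ell_{I,\xi}(z)\ge F(z)-R_{m+1}-\sqrt k\,\sigma_mr_m-\varepsilon'C_3t_m.$$

One of the selected functions $\ell_h$ satisfies the same inequality. Let $\ell'$ correspond to it in (3.1). We have $|\langle y_h,u_m(p)\rangle|\le\varepsilon't_m$ and $\|v-v_{m+1}\|_\infty\le R_{m+1}/16$. Therefore

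$$\ell'(z)-F(z)\ge\rho t_m-\varepsilon'(C_3+1)t_m-\sqrt k\,\sigma_mr_m-3R_{m+1}\ge\tfrac12\rho t_m\ge R_J.$$

The linearization error is $o(R_J)$, so $\varphi(\gamma(p))>h(\gamma(p))$ for all $h\in\mathcal H$. As $p$ is arbitrary, this contradicts (5.2). □

**Corollary 5.1.** *Let $\varphi$ be a continuous convex function on $X$. Assume either that $X$ is Asplund and $\omega$ satisfies (5.1), or that $X$ has finite Szlenk indices and $\omega(r)=r^{\alpha(k,X,1)}$. Then a typical $\gamma\in\Gamma_k^\omega(X)$ contains no point at which $\varphi$ is Gâteaux but not Fréchet differentiable.*

**Proof.** Near each point, $\varphi$ coincides with one of the countably many finite functions $\varphi\,\square\,n\|\cdot\|$, $n\in\mathbb N$, which are Lipschitz and convex. Apply Theorem 5.1 or Theorem 4.1 to each of them, and use Proposition 2.1(b). □

## 6. Optimality: a distance function and a convex function

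Our two examples share a construction. Let $0<a,\tau<1/2$, $d_0=1/2$ and $0<d_{g+1}\le\tau d_g$. Start from $[1/4,3/4]$, and in each interval of generation $g$ keep the two end intervals of length $d_{g+1}$. Let $F$ be the resulting Cantor set. Products of $k$ intervals of generation $g$ are called *cells* of generation $g$. With $m_I$ the midpoint of $I$, put

$$G(q)=\sum_{i=1}^k\ \sum_{g\ge0}\ \sum_{I\text{ of generation }g}a^g\,|q^i-m_I|,\qquad q=(q^1,\dots,q^k)\in\mathbb R^k.$$

This function is convex and Lipschitz, and it is differentiable at the points of $F^k$. For $q,q'\in F^k$ put $\Delta(q,q')=G(q)-G(q')-\langle\nabla G(q'),q-q'\rangle$. If $g$ is the last generation in which $q$ and $q'$ share a cell, then a midpoint of that generation separates them in some coordinate. Hence

$$\Delta(q,q')\ge(1-2\tau)\,a^gd_g.\tag{6.1}$$

We consider two pairs consisting of a sequence space $Y$ and a function $M$. The first is $Y=\ell_2$, $M=0$. In the second, $Y$ is the space of sequences for which the following norm is finite:

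$$\|x\|_Y^2=\sum_{n\ge1}n^{-4}\|x\|_{1+1/n}^2,\qquad M(t)=\sum_{n\ge1}n^{-6}|t|^{1+1/n}.\tag{6.2}$$

This $Y$ is a closed subspace of an $\ell_2$-sum of the spaces $\ell_{1+1/n}$, so it is separable and reflexive.

In both cases $\|x\|_2\le\|x\|_Y$, and the unit vectors $e_j$ all have the same norm. The projections $P_j$ onto the coordinates $i<j$ are contractions which converge pointwise to the identity. The function $\Phi(x)=\sum_iM(x_i)$ is convex, of class $C^1$ and Lipschitz on bounded sets. Indeed, in the second case the derivative of $n^{-6}\|x\|_{1+1/n}^{1+1/n}$ is $O(n^{-4})$ on bounded subsets of $Y$.

Fix a dense sequence $\{q_j\}$ in $F^k$ and a bounded sequence $c_j\ge1$. On $\mathbb R^k\times Y$ define

$$\varphi_j(q,x)=G(q_j)+\langle\nabla G(q_j),q-q_j\rangle+\Phi(P_jx)+c_jx_j-\frac1j,\qquad\varphi=\sup_j\varphi_j.$$

These functions are convex and equi-Lipschitz on bounded sets.

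**Lemma 6.1.** *Let $z=(q,x)\in F^k\times Y$ satisfy*

$$c_jx_j\le\Delta(q,q_j)+\sum_{i\ge j}M(x_i)\qquad\text{for all }j.\tag{6.3}$$

*Then the supremum defining $\varphi(z)$ is not attained, and $\varphi$ is Gâteaux but not Fréchet differentiable at $z$.*

**Proof.** We have

$$\varphi_j(z)=G(q)+\Phi(x)-\Delta(q,q_j)-\sum_{i\ge j}M(x_i)+c_jx_j-\frac1j.$$

By (6.3) this is at most $G(q)+\Phi(x)-1/j$. By (6.1) it tends to $G(q)+\Phi(x)$ along a sequence of indices exactly when $j\to\infty$ and $q_j\to q$. So $\varphi(z)=G(q)+\Phi(x)$, and the supremum is not attained.

Fix a direction $h$, let $t_n\downarrow0$, and let $\varphi_{j_n}$ be $t_n^2$-optimal at $z+t_nh$. Then $\varphi_{j_n}(z)\to\varphi(z)$, so $j_n\to\infty$ and $q_{j_n}\to q$. With $y=(\nabla G(q),\Phi'(x))$, convexity gives

$$\frac{\varphi(z+t_nh)-\varphi(z)}{t_n}\le t_n+\langle\varphi_{j_n}'(z+t_nh),h\rangle\longrightarrow\langle y,h\rangle.$$

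Thus $y$ is the Gâteaux derivative. On the other hand, for each $t>0$ we have $\varphi(q,x+te_{j_n})\ge\varphi_{j_n}(z)+t\to\varphi(z)+t$, while $\langle\Phi'(x),e_j\rangle=M'(x_j)\to0$. So $y$ is not a Fréchet derivative. □

Let $\gamma_0(p)=(p,0)$ and $\theta>0$. If $\gamma$ is close enough to $\gamma_0$ in $\Gamma_k^\omega(\mathbb R^k\times Y)$, then its first component has a $C^1$ inverse on $[1/4,3/4]^k$. Hence $\gamma(Q)$ contains the graph of a $C^1$ mapping $x:[1/4,3/4]^k\to Y$ with

$$\|x\|_\infty\le\theta,\qquad\|x'\|_\infty\le\theta,\qquad\|x'(q)-x'(q')\|\le\theta\,\omega(|q-q'|).\tag{6.4}$$

In each example it remains to find, for small $\theta$, a point $q\in F^k$ such that $(q,x(q))$ satisfies (6.3).

**Theorem 6.1.** *Let $k\ge5$ and $2/(k-2)<\alpha\le1$. There is a bounded, uniformly discrete set $S$ in the Hilbert space $H=\mathbb R^k\oplus\ell_2$ with the following property. Every $\gamma$ in a neighborhood of $\gamma_0$ in $\Gamma_k^\alpha(H)$ contains a point which has no nearest point in $S$, and at which the squared distance function $d_S^2$ is Gâteaux but not Fréchet differentiable.*

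**Proof.** Since $(1+\alpha)/\alpha<k/2$, we can choose $\tau$ with $a:=\tau^\alpha<1/2$ and $\tau^{1+\alpha}>2^{-k/2}$. Take $d_g=\tau^g/2$, $Y=\ell_2$ and $M=0$. For a large constant $C_0$ define $c_j\ge1$ by

$$c_j^2=2\Big(C_0+\frac1j-G(q_j)+\langle\nabla G(q_j),q_j\rangle\Big)-|\nabla G(q_j)|^2.$$

Let $S$ consist of the points $s_j=(\nabla G(q_j),c_je_j)$. Then

$$\|z-s_j\|^2=\|z\|^2+2C_0-2\varphi_j(z).$$

So Lemma 6.1 gives the assertion at any point satisfying (6.3).

Let $x$ satisfy (6.4). Choose $L$ with $2^{-k/2}(1+\sqrt k/L)<\tau^{1+\alpha}$. For a cell $D$ let $\Pi_D$ be the projection onto the coordinates $j$ with $q_j\in D$. Using the Hilbert–Schmidt norm for derivatives, put

$$N_g(D,q)=\big(\|\Pi_Dx(q)\|^2+L^2d_g^2\,\|\Pi_Dx'(q)\|^2\big)^{1/2}.$$

If $q$ and $q'$ lie in one cell of generation $g$, Taylor's formula gives, for every $D$,

$$N_g(D,q')\le(1+\sqrt k/L)\,N_g(D,q)+C\theta d_g^{1+\alpha},\tag{6.5}$$

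where $C$ depends only on $k$ and $L$.

We choose nested cells $D_g$ of generation $g$, and write $E_g=\max_{q\in D_g}N_g(D_g,q)$. Given $D_g$, fix a point $q\in D_g$. The numbers $N_g(D,q)^2$, for the $2^k$ subcells $D$ of the next generation, add up to $N_g(D_g,q)^2$. Let $D_{g+1}$ give the smallest of them. By (6.5),

$$E_{g+1}\le2^{-k/2}(1+\sqrt k/L)\,E_g+C\theta d_g^{1+\alpha}.$$

Hence $E_g\le C'\theta d_g^{1+\alpha}\le C'\theta a^gd_g$, with $C'$ independent of $x$ and $\theta$.

Let $q$ be the common point of the cells $D_g$. If $q_j=q$, then $x_j(q)=0$. Otherwise let $g$ be the last generation with $q_j\in D_g$. Then $|x_j(q)|\le C'\theta a^gd_g$. In view of (6.1), condition (6.3) holds when $\theta$ is small. □

**Corollary 6.1.** *For a modulus $\omega$ the following assertions are equivalent:*

(a) *there is no $\alpha>0$ such that $\omega(r)=O(r^\alpha)$ as $r\downarrow0$;*

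(b) *for all $k$ and all $X,f,\lambda$ as in Theorem 4.2, $P_\lambda f$ is nonempty at every point of a typical surface in $\Gamma_k^\omega(X)$;*

(c) *for every $k$ and every nonempty closed $S\subset\ell_2$, the surfaces all of whose points have a nearest point in $S$ are dense in $\Gamma_k^\omega(\ell_2)$.*

**Proof.** Theorem 4.2 gives (a) ⇒ (b), and (b) ⇒ (c) is clear. If $\omega(r)=O(r^\alpha)$ with $0<\alpha\le1$, then $\Gamma_k^\omega$ embeds continuously in $\Gamma_k^\alpha$. Theorem 6.1 with $k>2+2/\alpha$ then contradicts (c). □

For $0<\beta<1$ let $\omega_\beta$ be a modulus which equals $\exp(-(\log1/r)^\beta)$ for small $r>0$.

**Theorem 6.2.** *There is a continuous convex function $\varphi$ on a separable reflexive space $X$ with the following property. For each $\beta\in\,]1/2,1[$, every curve in some nonempty open subset of $\Gamma_1^{\omega_\beta}(X)$ contains a point at which $\varphi$ is Gâteaux but not Fréchet differentiable.*

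**Proof.** Take $k=1$, $a=\tau=1/4$, $d_g=4^{-g^2}/2$ and $c_j=1$. Let $Y$ and $M$ be as in (6.2), and put $X=\mathbb R\times Y$. Let $\mu$ be the measure on $F$ which gives mass $2^{-g}$ to each interval of generation $g$.

Let $x$ satisfy (6.4) with $\omega=\omega_\beta$ and $\theta\le1$. Say that $j$ *wins at $q\in F$ at level $n$* if (6.3) fails for $j$ at $(q,x(q))$ and $t<x_j(q)\le4t$, where $t=4^{-n}$. Every failure of (6.3) has a level, and only levels with $4^{-n}<\theta$ occur. Fix $\beta'\in\,]1/2,\beta[$ and a large $n$, and put

$$g=\lfloor\sqrt n\rfloor-1,\qquad h=\big\lceil\sqrt{n-n^{\beta'}}\,\big\rceil.$$

If $j$ wins at $q$ at level $n$, then $\Delta(q,q_j)<4^{1-n}$. By (6.1), $q$ and $q_j$ then lie in the same interval of generation $g$. So $j$ wins at level $n$ on a set of measure at most $2^{-g}$.

Fix an interval $I$ of generation $h$. Let $W$ be the set of indices $i$ which win at level $n$ at some point $q(i)\in I$, and put $s_i=x_i'(q(i))$. For large $n$ we have $d_h\,\omega_\beta(d_h)\le t/4$. Therefore

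$$|x_i(q)-x_i(q(i))-s_i(q-q(i))|\le t/4\qquad\text{for all }q\in I.\tag{6.6}$$

We split $W$ into at most $64n$ classes so that

$$|x_i(q(j))|\ge t/4\quad\text{whenever }i\text{ and }j\text{ are in the same class}.\tag{6.7}$$

The indices with $|s_i|\le t/2$ form one class, for which (6.7) follows from (6.6). Every other index satisfies $s<|s_i|\le2s$ for one of $2n+1$ dyadic numbers $s$. For such an index, (6.6) gives $|x_i(q)|\ge t/4$ both when $|q-q(i)|\le t/(4s)$ and when $|q-q(i)|\ge5t/s$. For each $s$, divide the line into consecutive intervals of length $t/(4s)$, and classify $i$ by the number, modulo $21$, of the interval containing $q(i)$. This gives (6.7).

Let $j$ be the least element of a class $W'$. Since $M(t/4)\ge n^{-6}t/64$, we have

$$4t\ge x_j(q(j))>\sum_{i\ge j}M\big(x_i(q(j))\big)\ge|W'|\,n^{-6}t/64.$$

Hence $|W|\le2^{14}n^7$. There are $2^h$ intervals $I$, so the set where some index wins at level $n$ has measure at most $2^{14}n^72^{h-g}$.

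Now $g-h\ge\frac12n^{\beta'-1/2}-3$, so these bounds are summable in $n$. For small $\theta$, their sum over the levels that occur is less than $1$. Thus no index wins at some $q\in F$, and Lemma 6.1 applies at $(q,x(q))$. □

Since $\omega_\beta$ satisfies (5.1) for $\beta\le1/2$, Corollary 5.1 and Theorem 6.2 give the second threshold.

**Corollary 6.2.** *For $0<\beta<1$ the following assertions are equivalent:*

(a) *$\beta\le1/2$;*

(b) *for every $k$ and every continuous convex function on an Asplund space $X$, a typical surface in $\Gamma_k^{\omega_\beta}(X)$ contains no point of Gâteaux but not Fréchet differentiability;*

(c) *for every continuous convex function on a separable reflexive space $X$, the curves containing no such point are dense in $\Gamma_1^{\omega_\beta}(X)$.*
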